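\documentclass{amsart}

\usepackage{amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\one}{{\bf 1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\sd}{\mathbin{\triangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{gordan}{Gordan's Theorem}
\newtheorem*{markov}{Markov's Inequality}
\newtheorem*{kkm}{The KKM Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}[theorem]{Scenario}
\newtheorem{notation}[theorem]{Notation}

\numberwithin{equation}{section}

\begin{document}

\title[Cyclic Orders and Unanimity]{Voting on Cyclic Orders, Unanimity, and the Number of Tallies}
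\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Borda and Kemeny rules for rankings are neutral, consistent, and continuous, they respect unanimous opinions, and they can be computed from a few running totals. We show that no rule for choosing a cyclic order shares all these features. Call such a rule \emph{Paretian} if it seats three people clockwise whenever every voter does. We prove that every anonymous, neutral, consistent, continuous, Paretian rule on real-weighted profiles of cyclic orders of $n$ people needs at least $2^{\lfloor n/656\rfloor}$ linear tallies. In particular, every neutral Paretian points-based rule has an effective space of exponential dimension, and can only be run on a ballot with exponentially many options.

The bound still holds if one person, the host, is exempt from neutrality. In that setting we construct a rule with $(n-1)2^{n-2}$ tallies, so the minimum there is $2^{\Theta(n)}$. We also prove an exponential bound when cyclic orders are identified with their reversals. Without continuity, we show that the other axioms force some ballots to name $\Omega(\sqrt n)$ people.
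\end{abstract}

\maketitle

\section{Introduction}

\subsection{Old axioms and new outputs}

Much of the case for the Borda and Kemeny rules rests on a short list of properties. Both treat the candidates alike. Both are consistent, in that two districts which agree on an outcome still choose it after merging; this is the central axiom in the characterizations of Young \cite{Young74,Young75} and Young and Levenglick \cite{YL}. Neither ever ranks $B$ over $A$ when every voter ranks $A$ over $B$. Finally, both need very little of the profile. Although there are $n!$ rankings, the Borda Count uses $n$ running totals and the Kemeny rule uses $\binom n2$. In the language of \cite{DEMO}, they have small \emph{effective spaces}.

Crisman, Holleran, Martin, and Noonan \cite{CHMN} began the study of elections whose outcome is a \emph{cyclic order}, such as a seating at a round table. They introduced short ballots for this purpose, and classified the neutral points-based rules on several ballots for $n=4$ and on single cyclic orders for $n=5$. They name the lack of axioms as the main obstacle to treating all $n$, since without axioms one cannot say which invariant subspaces matter. They note that they do not assume a unanimity axiom, ask which ballots are appropriate, and expect analogues of the Borda and Kemeny rules to exist.

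This paper adds the unanimity axiom. It turns out that, for large $n$, no rule on cyclic orders has all the properties just listed, whatever ballot is used and however its points are assigned.

\subsection{A scenario}

\begin{scenario}\label{scen:chair}
A federation has $n$ member cities, and its annual meeting rotates among them. The rotation is put to a vote of the membership. The election committee has four requirements.
\begin{itemize}
\item The procedure must not favor any city, except perhaps the one with the head office.
\item If two polling stations would each choose a rotation, then together they must choose it.
\item If everyone wants Boston's turn to fall after Albany's and before Chicago's, then it must.
\item Each station should report a manageable list of totals, which are then added up.
\end{itemize}
Plurality on the $(n-1)!$ rotations meets the first three. Can the committee also have the fourth?
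\end{scenario}

\subsection{Unanimity on cyclic orders}

Let $CO_n$ be the set of cyclic orders on a set of $n\geq3$ \emph{guests}, with $S_n$ acting by renaming the guests. A triple $(A,B,C)$ is \emph{clockwise} in a cyclic order if, starting from $A$, we reach $B$ before $C$.

\begin{definition}\label{defn:axioms}
A \emph{profile} is a nonzero vector $\p\in\R^{CO_n}$ with nonnegative entries. We think of $\p[x]$ as the weight of the voters who favor $x$, and call $x$ a \emph{vote} if $\p[x]>0$. A \emph{rule} $f$ assigns to each profile a nonempty set $f(\p)\subseteq CO_n$ of \emph{winners}, so anonymity is built in. The rule is
\begin{itemize}
\item \emph{consistent} if $f(\p+\q)=f(\p)\cap f(\q)$ whenever this intersection is nonempty;
\item \emph{continuous} if, for each $y$, the set $\{\p: y\in f(\p)\}$ is closed in the set of profiles;
\item \emph{neutral} if $f(\pi\p)=\pi f(\p)$ for all $\pi\in S_n$, and \emph{host-neutral} if this holds for all $\pi$ fixing one specified guest, the host;
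\item \emph{Paretian} if a triple which is clockwise in every vote is clockwise in every winner.
\end{itemize}
\end{definition}

A cyclic order is a ternary relation, just as a ranking is a binary one, so the last condition is the direct translation of the usual Pareto condition.

\begin{definition}
A \emph{tally map} for $f$ is a linear map $\Lambda:\R^{CO_n}\to\R^d$ such that $f(\p)$ depends only on $\Lambda\p$. The least possible $d$ is the \emph{number of tallies} which $f$ needs.
\end{definition}

\begin{remark}\label{remark:points}
A rule is \emph{points-based} if there is a function $s:CO_n\times CO_n\to\R$ such that the winners are the $y$ maximizing $\sum_x\p[x]s(x,y)$; see \cite{CHMN,CRX}. Such a rule is consistent and continuous. Its scoring matrix is a tally map, whose rank is the dimension of the effective space (the orthogonal complement of the kernel).

In \cite{CHMN}, scores and profiles are rational. If $s$ is rational and the rule is Paretian on rational profiles, then it is Paretian on real ones. Indeed, the profiles of total weight one at which a given $y$ wins and a given triple is unanimous form a rational polytope, which has a rational point unless it is empty. So our results apply to those rules.
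\end{remark}

Here is the answer to the question in Scenario \ref{scen:chair}.

\begin{theorem}\label{thm:main}
Every consistent, continuous, host-neutral, Paretian rule on $CO_n$ needs at least $2^{\lfloor n/656\rfloor}$ tallies. In particular, the effective space of every neutral Paretian points-based rule has at least this dimension.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a host-neutral, Paretian, points-based rule on $CO_n$ which needs at most $(n-1)2^{n-2}$ tallies.
\end{theorem}

Thus the least number of tallies under the hypotheses of Theorem \ref{thm:main} is $2^{\Theta(n)}$. We have not optimized the constant $656$; the theorem is about growth, and says little for a dinner table.

The closest earlier work we know of is in judgment aggregation. There it is known that majority-based rules, including the median procedure of \cite{BM}, can overturn a unanimous opinion on some agendas \cite{Lang,NPP}. Scoring rules in that setting are studied in \cite{Dietrich}, and the median rule is characterized using consistency and continuity in \cite{NP}. We know of no earlier exponential lower bound on the number of tallies forced by consistency and unanimity.

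The paper is organized as follows.
\begin{itemize}
\item Section \ref{section:examples} tries out three rules, and proves Theorem \ref{thm:upper}.
\item Section \ref{section:cube} finds an abelian subgroup of $S_n$ with an orbit that no Paretian rule can leave.
\item Section \ref{section:ballots} uses this orbit to rule out ballots naming only a few guests, even without continuity.
\item Section \ref{section:points} contains the main argument, for points-based rules on the orbit.
\item Section \ref{section:general} deduces Theorem \ref{thm:main}, its consequences for ballots and subspaces, and a version which ignores reversal.
\end{itemize}

\section{Three rules}\label{section:examples}

The first candidate for an analogue of the Kemeny rule counts triples in place of pairs.

\begin{example}\label{ex:kemeny}
Let the distance between two cyclic orders be the number of three-element sets they orient differently, and choose the orders with least total distance to the votes. This rule is neutral and points-based, and needs at most $\binom n3$ tallies. However, it is not Paretian for $n=9$.

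Take guests $A,B,C$ and three couples $P,Q,R$, each of which always sits together in a fixed order. Consider the three votes
$$x_1=(P\,B\,A\,Q\,C\,R),\qquad x_2=(A\,P\,Q\,C\,B\,R),\qquad x_3=(A\,C\,P\,B\,Q\,R).$$
All have $(A,C,B)$ clockwise. The order $y=(A\,P\,B\,Q\,C\,R)$ does not. Each vote comes from $y$ by moving one guest past three others, so the total distance of $y$ is $3\cdot(3\cdot5)=45$.

An order respecting all unanimous triples keeps the couples in order, and puts each of $A,B,C$ in one of the two spaces between couples which that guest occupies in the votes. To make $(A,C,B)$ clockwise, two of them must share a space. Up to the threefold symmetry of the profile, this leaves only $x_1$ and $(C\,P\,B\,A\,Q\,R)$. Their total distances are $0+24+24=48$ and at least $12+24+16=52$, respectively. So every winner overturns a unanimous triple.
\end{example}

The trouble is not that triples carry too little information.

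\begin{example}\label{ex:product}
For each three-element set, find the weight of the voters who orient it as $y$ does, and choose the $y$ maximizing the \emph{product} of these weights. Any vote has a positive product, so this rule is Paretian. It is also neutral and continuous, and needs at most $2\binom n3$ tallies.
\end{example}

So neither unanimity nor consistency can be dropped from Theorem \ref{thm:main}. To have both, our third rule seats the guests one at a time and records only the \emph{set} of those already seated, as in the dynamic program of Held and Karp \cite{HK}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
List a cyclic order $x$ as $x_0,x_1,\ldots,x_{n-1}$, where $x_0$ is the host. For $1\leq k\leq n-1$ let $\phi_k(x)=(\{x_1,\ldots,x_{k-1}\},x_k)$. Put $\varepsilon=\frac12(2n)^{-n}$, and let $s(x,y)$ be the sum of $\varepsilon^k$ over all $k$ with $\phi_k(x)=\phi_k(y)$. This rule is host-neutral. It needs one tally for each possible value of a $\phi_k$, and there are $(n-1)2^{n-2}$ such values.

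Let $y$ win at a profile of total weight one. Let $T_k$ be the weight of the votes $x$ with $\phi_k(x)=\phi_k(y)$, and let $T_0=1$. The votes whose first $k-1$ guests after the host form the set $\{y_1,\ldots,y_{k-1}\}$ have weight at least $T_{k-1}$. Among these, votes of weight at least $T_{k-1}/n$ agree on the next guest. Compare $y$ with an order which begins $y_0,\ldots,y_{k-1}$ and continues with that guest. Since $y$ wins,
$$\varepsilon^kT_k+2\varepsilon^{k+1}\geq\varepsilon^kT_{k-1}/n .$$
By induction $T_k\geq(2n)^{-k}>0$.

Every clockwise triple of $y$ is a rotation of some $(y_i,y_k,y_l)$ with $0\leq i<k<l$. A vote counted in $T_k$ lists $y_i$ before $y_k$ and $y_l$ after it. So the opposite orientation is not unanimous, and the rule is Paretian.
\end{proof}

\section{A cube of cyclic orders}\label{section:cube}

Rather than decompose $\R^{CO_n}$ under all of $S_n$, we work with a subgroup whose irreducible representations are one-dimensional.

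\begin{notation}
Let $E=(\mathbb{Z}/2)^m$, with coordinates indexed by $I=\{0,\ldots,m-1\}$ and standard basis $\{e_i\}$. The \emph{pattern} of $x\in E$ on $U\subseteq I$ is its restriction to $U$. We write $\delta_x$ for a single vote for $x$.
\end{notation}

\begin{definition}\label{defn:cube}
Suppose $n\geq8m$. Choose $4m$ guests $v_a$, indexed by $a\in\mathbb{Z}/4m$ and not including the host, and call them \emph{movers}. Call all other guests \emph{posts}. Seat the posts in a fixed cyclic order beginning $u_0,u_1,\ldots,u_{4m-1}$, and let \emph{gap $a$} be the space between $u_a$ and the next post. We identify $x\in E$ with the cyclic order in which
$$v_a\text{ sits in gap }a+2m\,x_{a\bmod m}\qquad\text{for every }a.$$
\end{definition}

So changing one coordinate sends four movers across the table. Translation by $\tau\in E$ is carried out by the permutation of the guests which exchanges $v_a$ and $v_{a+2m}$ whenever $\tau_{a\bmod m}=1$. This permutation fixes the host, so a host-neutral rule commutes with the translations of $E$.

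\begin{definition}
A rule with votes and winners in $E$ has the \emph{three-pattern property} if, whenever the votes show at most three patterns on a set $U\subseteq I$, every winner shows one of those patterns on $U$.
\end{definition}

\begin{prop}\label{prop:cube}
Let $f$ be Paretian. If all votes lie in $E$, then so do all winners. The resulting rule on $E$ has the three-pattern property.
\end{prop}

\begin{proof}
Let $y$ be a winner, so that each clockwise triple of $y$ is clockwise in some vote. Triples of posts show that $y$ has the posts in the given order. If $u,u'$ are consecutive posts, then $(u,v_a,u')$ is clockwise exactly when $v_a$ sits in the space from $u$ to $u'$. Hence $y$ puts $v_a$ in gap $a+2m\xi_a$ for some $\xi_a\in\{0,1\}$.

The triple $(v_a,v_{a+m},u_{a+2m})$ is clockwise in every element of $E$. It would not be clockwise in $y$ if $\xi_a=0$ and $\xi_{a+m}=1$. So $\xi_a\geq\xi_{a+m}$ for all $a\in\mathbb{Z}/4m$, which forces equality throughout. Thus $y\in E$.

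For $x\in E$ and $i<j<l$ in $I$, reading around the table from $u_0$ shows the following.
\begin{itemize}
\item The triple $(u_i,v_i,u_{i+1})$ is clockwise exactly when $x_i=0$.
\item The triple $(u_0,v_j,v_i)$ is clockwise exactly when $(x_i,x_j)=(1,0)$.
\item The triple $(v_i,v_l,v_j)$ is clockwise exactly when $(x_i,x_j,x_l)$ is $(0,1,0)$ or $(1,0,1)$.
\end{itemize}
By renaming the movers, every translate of one of these subsets of $E$ is also the set where some triple is clockwise. If the votes avoid such a set, then so do the winners.

Now suppose the votes show at most three patterns on $U$, and the winner $y$ shows none of them. Keeping one coordinate of disagreement for each pattern, we may assume $|U|\leq3$. By the first two items, $y$ agrees with some vote on any one or two coordinates. So $U=\{i,j,l\}$ has three elements, and the patterns are those of $y+e_i$, $y+e_j$, and $y+e_l$. Then the votes avoid the patterns of both $y$ and $y+e_i+e_j+e_l$, contrary to the third item.
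\end{proof}

\begin{notation}
The characters of $E$ are $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ for $S\subseteq I$. Every $g:E\to\R$ has a unique expansion $g=\sum_S\hg(S)\chi_S$, and $\chi_S\chi_{S'}=\chi_{S\sd S'}$, where $\sd$ is symmetric difference. We abbreviate $\{i\}$ to $i$. A function of at most $r$ coordinates lies in the span of the $\chi_S$ with $|S|\leq r$.
\end{notation}

We will also use three classical results.

\begin{gordan}
Given finitely many linear functionals on a finite-dimensional real vector space, either they are all positive at some vector, or a nontrivial nonnegative combination of them is zero. For rational functionals the coefficients may be taken to be integers.
\end{gordan}

\begin{markov}
If $q$ is a real polynomial of degree at most $d$ and $|q|\leq1$ on $[0,1]$, then $|q'|\leq2d^2$ on $[0,1]$.
\end{markov}

\begin{kkm}
Suppose a closed set is assigned to each vertex of a simplex, so that every face is covered by the sets assigned to its vertices. Then some point of the simplex lies in all of these sets.
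\end{kkm}

\section{Short ballots}\label{section:ballots}

So far voters have reported entire cyclic orders. We now let them express those orders through any other ballot.

\begin{definition}
Let $\mathcal{B}$ be a finite set of ballots, and suppose a voter who favors $x$ gives weight $\beta(x,b)$ to the ballot $b$. A rule is \emph{run on $\mathcal{B}$} if its winners depend only on the totals $\sum_x\p[x]\beta(x,b)$. The ballot $b$ \emph{names at most $r$ guests} if there is a set of at most $r$ guests such that $\beta(\pi x,b)=\beta(x,b)$ for every $x$ and every $\pi$ fixing each of them.
\end{definition}

\begin{example}
A ROLO ballot \cite{CHMN} gives a guest together with that guest's right and left neighbors. A voter might submit all $n$ ROLO ballots which are true of her favorite order, or divide one vote equally among them. These ballots name three guests, as do the oriented triples of Examples \ref{ex:kemeny} and \ref{ex:product}. A TRAD ballot \cite{CHMN} gives one opposite pair and one adjacent pair, and so names at most four.
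\end{example}

Each guest is moved by at most one of the translations $e_i$. So if $b$ names at most $r$ guests, then $\beta(\cdot,b)$ is a function of at most $r$ coordinates on $E$. This already yields an impossibility theorem, for which we need neither continuity nor fractional voters. The use of Markov's Inequality in its proof follows Nisan and Szegedy \cite{NS}.

\begin{theorem}\label{thm:short}
Let $r\geq2$ and $n\geq96(r-1)^2+8$. No consistent, host-neutral, Paretian rule on $CO_n$ can be run on ballots which each name at most $r$ guests. This holds even for rules defined only on profiles with integer entries.
\end{theorem}

For instance, all three-guest ballots are ruled out once $n\geq392$.

\begin{proof}
Suppose $f$ is such a rule, and take $m=12(r-1)^2+1$. For $i\in I$, let $\mathcal{P}_i$ be the finite set of profiles on $E$ with at most three voters at which $0$ wins and $e_i$ does not. Let $V_i$ be the span of the $\chi_S$ with $i\in S$ and $|S|\leq r$.

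We claim that some $h_i\in V_i$ satisfies $\sum_x\p[x]h_i(x)>0$ for all $\p\in\mathcal{P}_i$. If not, Gordan's Theorem gives a nonempty sum $\p$ of members of $\mathcal{P}_i$, with repetitions allowed, which is orthogonal to $V_i$. Then $\p$ and its translate by $e_i$ have the same inner product with every $\chi_S$ with $|S|\leq r$. They therefore have the same ballot totals, so $f(\p)=f(\p)+e_i$. But by consistency $0$ wins at $\p$ and $e_i$ does not. This proves the claim.

By Proposition \ref{prop:cube} and translation symmetry, $f(\delta_0+\delta_x)=\{0,x\}$. Hence $h_i(0)+h_i(x)>0$ for every $x\neq e_i$, including $x=0$. Scale so that $h_i(0)=1$. Since $h_i(x+e_i)=-h_i(x)$, we get $|h_i|\leq1$ on $E$. For $j\neq i$ put $d_{ij}=1-h_i(e_j)\geq0$.

For distinct $i,j,l$, the profile $\delta_{e_i}+\delta_{e_j}+\delta_{e_l}$ has its winners among its three votes. If $e_i$ is one of them, then translating gives $\delta_0+\delta_{e_i+e_j}+\delta_{e_i+e_l}\in\mathcal{P}_i$. So $1-h_i(e_j)-h_i(e_l)>0$, that is, $d_{ij}+d_{il}>1$. Summing over all three-element sets gives
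$$(m-2)\sum_{i\neq j}d_{ij}>\binom m3 .$$
Hence some $i$ has $\sum_{j\neq i}d_{ij}>(m-1)/6=2(r-1)^2$.

For this $i$, let $q(t)$ be the expected value of $h_i(x)$ when $x_i=0$ and the other coordinates are independently $1$ with probability $t$. This polynomial has degree at most $r-1$, is bounded by $1$ in absolute value on $[0,1]$, and has $q'(0)=-\sum_{j\neq i}d_{ij}$. That contradicts Markov's Inequality.
\end{proof}

\section{Points-based rules on the cube}\label{section:points}

The preceding argument loses a square root, and it bounds the number of guests named rather than the number of tallies. We now count characters directly.

Throughout this section $m\geq2$ and $g:E\to\R$ is fixed. We consider the rule on $E$ in which a vote for $x$ gives $g(x+y)$ points to $y$. Regarding a profile as a function on $E$, the winners are the maximizers of
\begin{equation}\label{eq:score}
P_{\p}(y)=2^{-m}\sum_x\p[x]\,g(x+y)=\sum_S\widehat{\p}(S)\,\hg(S)\,\chi_S(y).
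\end{equation}
Adding a constant to $g$ does not change the rule, so we assume $\hg(\emptyset)=0$. Let $D$ be the number of $S$ with $\hg(S)\neq0$. \emph{We assume that the rule has the three-pattern property.}

\begin{theorem}\label{thm:cube}
If $m=82k$ with $k\geq1$, then $D\geq2^k$.
\end{theorem}

The proof has two parts. First we show that certain differences in score shrink exponentially when most coordinates of the votes are randomized. After that, small correlations among the coordinates are enough to decide the election. Such correlations can elect a pattern nobody voted for, unless the large coefficients of $g$ have many large neighbors.

\subsection{Randomizing coordinates}

\begin{definition}
For $U\subseteq I$, let $g_U(x)$ be the average of $g$ over all vectors which agree with $x$ on $U$. Define the \emph{loss} $\ell_U(x)=g_U(0)-g_U(x)$. For $i\in U$, let
$$\mu_U(i)=\min\{\ell_U(x):x_i=1\}.$$
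\end{definition}

\begin{lemma}\label{lemma:loss}
Let $U\subseteq I$.
\begin{enumerate}
\item Given one, two, or three points $x^a\in E$ with weights $w_a>0$, every minimizer $y$ of $\sum_aw_a\ell_U(x^a+y)$ agrees on $U$ with some $x^a$. In particular, one of the $x^a$ is a minimizer.
\item If $x$ is nonzero on $U$, then $\ell_U(x)>0$.
\item For all $x,x'$ we have $\ell_U(x+x')\leq\ell_U(x)+\ell_U(x')$.
\item If $U'\subseteq U$, then $\ell_{U'}\leq\ell_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Spread the weight $w_a$ evenly over the vectors which agree with $x^a$ on $U$. The score of $y$ is then a positive multiple of $\sum_aw_ag_U(x^a+y)$, and the three-pattern property gives (1). The single point $0$ gives (2). For the points $x,x'$ with unit weights, the minimum is $\ell_U(x+x')$, and comparing with $y=0$ gives (3). Finally, let $H$ be the subgroup of vectors supported on $U\setminus U'$. Then
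\begin{equation}\label{eq:average}
\ell_{U'}(x)=\frac1{|H|}\sum_{\tau\in H}\bigl(\ell_U(x+\tau)-\ell_U(\tau)\bigr),
\end{equation}
so (4) follows from (3).
\end{proof}

Since $\ell_{\{i\}}(x)=2\hg(i)$ whenever $x_i=1$, parts (2) and (4) give
\begin{equation}\label{eq:single}
0<2\hg(i)\leq\mu_U(i)\qquad(i\in U).
\end{equation}

\begin{prop}\label{prop:decay}
If $|U|\geq3$, there is a set $U'\subset U$ with $|U'|=|U|-2$ such that $\mu_{U'}(i)\leq\frac{11}{12}\mu_U(i)$ for every $i\in U'$.
\end{prop}

\begin{proof}
Obtain $U'$ by removing two coordinates $j,l$ with the largest values of $\mu_U$. Write $\ell=\ell_U$ and $H=\{0,e_j,e_l,e_j+e_l\}$. Fix $i\in U'$, and choose $\sigma$ with $\sigma_i=1$ and $\ell(\sigma)=\mu_U(i)$. By the choice of $j$ and $l$, each nonzero $\tau\in H$ has $\ell(\tau)\geq\ell(\sigma)$. Name these three elements $b$, $c$, and $b+c$, so that $b+c$ has the largest loss. Put
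$$\Delta(\tau)=\ell(\sigma)+\ell(\tau)-\ell(\sigma+\tau),$$
which is nonnegative by Lemma \ref{lemma:loss}(3).

Let $C(y)=3\ell(\sigma+y)+2\ell(b+y)+2\ell(c+y)$. We compute
\begin{align*}
C(\sigma)-C(0)&=\ell(\sigma)-2\Delta(b)-2\Delta(c),\\
C(b)-C(0)&=\ell(b)-3\Delta(b)+2\bigl(\ell(b+c)-\ell(c)\bigr)\geq\ell(\sigma)-3\Delta(b),\\
C(c)-C(0)&=\ell(c)-3\Delta(c)+2\bigl(\ell(b+c)-\ell(b)\bigr)\geq\ell(\sigma)-3\Delta(c).
\end{align*}
By Lemma \ref{lemma:loss}(1), one of these three differences is at most zero. In each case $\Delta(b)+\Delta(c)\geq\ell(\sigma)/3$. Now \eqref{eq:average} gives
\[
\mu_{U'}(i)\leq\ell_{U'}(\sigma)=\ell(\sigma)-\frac14\sum_{\tau\in H}\Delta(\tau)\leq\frac{11}{12}\,\ell(\sigma).\qedhere
\]
\end{proof}

\subsection{Large coefficients have large neighbors}

Think of the subsets of $I$ as the vertices of a second cube.

\begin{definition}
The \emph{strength} of the edge at $S$ in direction $i$ is
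$$w_i(S)=\min\{\hg(S),\hg(S\sd i)\}.$$
\end{definition}

There are no absolute values here, so an edge of positive strength has a positive coefficient at each end. Unanimity on one coordinate produces a first strong edge.

\begin{prop}\label{prop:edge}
Let $i\in I$ and $M=\mu_I(i)$. If $\hg(i)\leq M/(4D^2)$, then $w_i(S)\geq M/(4D^2)$ for some $S$.
\end{prop}

\begin{proof}
Let $\mathcal{L}$ be the family of $S$ with $\hg(S)\geq M/(2D)$, and consider
$$\p=(1-\chi_i)\Bigl(D+\sum_{S\in\mathcal{L}}\chi_S\Bigr).$$
This is nonnegative because $|\mathcal{L}|\leq D$. By \eqref{eq:single}, $\hg(j)\neq0$ for $j\neq i$, so fewer than $D$ members of $\mathcal{L}$ contain $i$, and $\p[e_i]>0$. Thus $\p$ is a profile. All its votes have $x_i=1$, so any winner $y$ has $y_i=1$.

For this $y$ we have
$$M\leq\ell_I(y)=2\sum_{S:\,\chi_S(y)=-1}\hg(S),$$
so some $S\in\mathcal{L}$ has $\chi_S(y)=-1$. Since $\chi_{S\sd i}(y)=-\chi_S(y)$, equation \eqref{eq:score} gives
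$$0\leq\frac{P_\p(y)-P_\p(0)}2=D\,\hg(i)-\sum_{\substack{S\in\mathcal{L}\\ \chi_S(y)=-1}}\hg(S)+\sum_{\substack{S\in\mathcal{L}\\ \chi_S(y)=1}}\hg(S\sd i).$$
The last sum is therefore at least $M/(2D)-M/(4D)=M/(4D)$. It has at most $D$ terms, so $\hg(S\sd i)\geq M/(4D^2)$ for some $S\in\mathcal{L}$. This $S$ is as required.
\end{proof}

Unanimity on two coordinates makes strong edges spread.

\begin{definition}
Fix $U\subseteq I$. For distinct $i,j\in U$, write $i\to j$ if
$$w_i(S\sd j)\geq\tfrac18w_i(S)\qquad\text{for every }S\subseteq I\text{ with }w_i(S)\geq8\mu_U(i).$$
\end{definition}

\begin{prop}\label{prop:spread}
For all distinct $i,j\in U$, at least one of $i\to j$ and $j\to i$ holds.
\end{prop}

\begin{proof}
Suppose neither holds. Let $T=\{i,j\}$ and $\theta=\min\{\mu_U(i),\mu_U(j)\}>0$. We will construct a profile in which no vote is zero on $T$, but every winner is.

Since $i\to j$ fails, there is an $S$ with $w=w_i(S)\geq8\theta$, and a set $S^*\in\{S\sd j,\,S\sd i\sd j\}$ with $\hg(S^*)<w/8$. Put
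$$\varphi_i=\frac1w\bigl(\chi_S+\chi_{S\sd i}-2\chi_{S^*}\bigr).$$
The three characters agree where $x_i=x_j=0$, so $\varphi_i$ vanishes there. Also $|\theta\varphi_i|\leq\frac12$ everywhere. We use \eqref{eq:score} to define $P_\varphi$ for any function $\varphi$. In passing from $0$ to $y$, the first two terms of $P_{\varphi_i}$ cannot increase, and if $y_i=1$ then one of them drops by at least $2$. The third term increases by at most $\frac12$. So, reading $y_i$ as the integer $0$ or $1$,
$$P_{\varphi_i}(y)-P_{\varphi_i}(0)\leq\tfrac12-2y_i .$$
The failure of $j\to i$ gives a function $\varphi_j$ in the same way. Their sum $\varphi=\varphi_i+\varphi_j$ vanishes where $x_i=x_j=0$, has $|\theta\varphi|\leq1$, and satisfies
\begin{equation}\label{eq:steer}
P_\varphi(y)-P_\varphi(0)\leq-1\qquad\text{whenever $y$ is nonzero on $T$.}
\end{equation}

Next choose $\sigma$, nonzero on $T$, with $\ell_U(\sigma)=\theta$. By Lemma \ref{lemma:loss}(4), $\ell_T(\sigma)\leq\theta$. Let $\q[x]$ be $0$ if $x$ is zero on $T$, be $2$ if $x$ agrees with $\sigma$ on $T$, and be $1$ otherwise. As $g$ has mean zero,
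$$P_\q(y)=\tfrac14\bigl(g_T(y+\sigma)-g_T(y)\bigr)=\tfrac14\bigl(\ell_T(y)-\ell_T(y+\sigma)\bigr).$$
By Lemma \ref{lemma:loss}(3), for every $y$ we have
\begin{equation}\label{eq:base}
P_\q(y)-P_\q(0)\leq\tfrac12\ell_T(\sigma)\leq\tfrac12\theta .
\end{equation}

Now $\p=\q+\theta\varphi$ is nonnegative and nonzero, and none of its votes is zero on $T$. In particular, they show at most three patterns on $T$. By \eqref{eq:steer} and \eqref{eq:base}, every $y$ which is nonzero on $T$ has $P_\p(y)\leq P_\p(0)-\theta/2$. So every winner is zero on $T$, contrary to the three-pattern property.
\end{proof}

\subsection{Counting}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Suppose $D<2^k$. Apply Proposition \ref{prop:decay} $40k$ times, starting from $I$. Since $(12/11)^8>2$, we reach a set $U$ of $2k$ coordinates with
$$\mu_I(i)\geq32^k\mu_U(i)\qquad\text{for all }i\in U.$$
By Proposition \ref{prop:spread}, there are at least $\binom{2k}2$ relations $i\to j$ on $U$. Hence there are $i\in U$ and a set $J\subseteq U\setminus\{i\}$ of size $k-1$ with $i\to j$ for all $j\in J$.

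Write $\theta=\mu_U(i)$. By \eqref{eq:single},
$$\frac{\mu_I(i)}{4D^2}\geq\frac{32^k\theta}{4\cdot4^k}\geq8^{k-1}\theta\geq\hg(i).$$
So Proposition \ref{prop:edge} gives an $S$ with $w_i(S)\geq8^{k-1}\theta$. By induction on $|R|$,
$$w_i(S\sd R)\geq8^{k-1-|R|}\theta\qquad\text{for all }R\subseteq J;$$
indeed, for $R\neq J$ the right side is at least $8\theta$, so $i\to j$ applies to $S\sd R$ for each $j\in J\setminus R$. Thus $\hg$ is positive at all the sets $S\sd R$ and $S\sd R\sd i$. There are $2^k$ of these, which contradicts $D<2^k$.
\end{proof}

\section{The general case}\label{section:general}

\subsection{From axioms to points}

Theorem \ref{thm:main} does not assume that the rule is points-based, so we must produce points on the cube. The argument uses the separating hyperplanes of Young \cite{Young75} and the rescaling method of Myerson \cite{Myerson}. Myerson's theorem itself does not apply, as it requires symmetry under all permutations of the outcomes. Here the three-pattern property supplies the ties which that symmetry would provide.

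\begin{prop}\label{prop:represent}
Let $X$ be a finite set with $|X|\geq4$, and let $F$ assign a nonempty subset of $X$ to each $v\in\R^X$. Suppose that $F$ is consistent, that each $K_x=\{v:x\in F(v)\}$ is closed, and that $F(v)$ lies in the support of $v$ whenever $v\geq0$ has one, two, or three nonzero entries. Then there are linear functionals $L_x$ such that $F(v)$ is always the set of $x$ maximizing $L_x(v)$.
\end{prop}

\begin{proof}
Consistency gives $F(\lambda v)=F(v)$ for rational $\lambda>0$, and closedness extends this to real $\lambda>0$. So each $K_x$ is a closed convex cone. Closedness also gives $F(v')\subseteq F(v)$ for all $v'$ near $v$. In particular, $\delta_x$ is interior to $K_x$.

If $v$ is interior to $K_x$, then writing $v=(v-\varepsilon\delta_x)+\varepsilon\delta_x$ shows that $F(v)=\{x\}$. So for $x\neq y$ we may choose nonzero linear functionals $h_{xy}=-h_{yx}$, with $h_{xy}\geq0$ on $K_x$ and $h_{xy}\leq0$ on $K_y$. By the KKM Lemma, for distinct $x,y,z$ there are vectors $v_{xy}$ and $v_{xyz}$ with $F(v_{xy})=\{x,y\}$ and $F(v_{xyz})=\{x,y,z\}$. We make three observations.

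(a) \emph{If $x\in F(v)$ and $h_{xy}(v)=0$, then $y\in F(v)$.} Near $v_{xy}$ only $x$ and $y$ can win, so every nearby point with $h_{xy}<0$ lies in $K_y$. By closedness, so does every nearby point with $h_{xy}=0$. Hence, for small $\varepsilon>0$, we have $y\in F(v_{xy}+\varepsilon v)=\{x,y\}\cap F(v)$.

(b) \emph{For distinct $o,x,y,z$, the functionals $h_{ox},h_{oy},h_{oz}$ are linearly independent.} At $v_{oxy}$ the first two vanish, and by (a) the third does not. The same holds with $x,y,z$ permuted.

(c) \emph{For distinct $x,y,z$, some combination of $h_{xy},h_{yz},h_{zx}$ with positive coefficients is zero.} All three vanish at $v_{xyz}$. If all were positive at some $v$, then none of $x,y,z$ could win at $v_{xyz}+\varepsilon v$, which is impossible for small $\varepsilon>0$. So Gordan's Theorem gives a nontrivial nonnegative relation. By (b), any two of the three functionals are independent, so no coefficient is zero.

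Fix $o\in X$. By (b) and (c), for distinct $x,y\neq o$ there is a unique $\rho_{xy}>0$ such that $h_{xy}$ is a positive multiple of $h_{oy}-\rho_{xy}h_{ox}$, and $\rho_{yx}=1/\rho_{xy}$. For distinct $x,y,z\neq o$, substitute these expressions into (c). Comparing coefficients by (b) gives $\rho_{xy}\rho_{yz}\rho_{zx}=1$. So there are numbers $c_x>0$ with $\rho_{xy}=c_x/c_y$.

Put $L_o=0$ and $L_x=-c_xh_{ox}$ for $x\neq o$. Then $L_x-L_y$ is a positive multiple of $h_{xy}$ for all $x\neq y$. Every member of $F(v)$ therefore maximizes $L_x(v)$, and by (a) every maximizer belongs to $F(v)$.
\end{proof}

We can now prove a slightly more precise form of the main theorem.

\begin{theorem}\label{thm:precise}
Let $k\geq1$, $m=82k$, and $n\geq8m$. If $f$ is a consistent, continuous, host-neutral, Paretian rule on $CO_n$, then the restriction of any tally map for $f$ to $\R^E$ has rank at least $2^k$.
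\end{theorem}

\begin{proof}
Let $\one$ be the profile with one vote for each element of $E$. For $t>0$, the set $f(t\one)$ is a nonempty translation-invariant subset of $E$ by Proposition \ref{prop:cube}, so it is all of $E$. For $v\in\R^E$, define $F(v)=f(v+t\one)$ for any sufficiently large $t$. By consistency this does not depend on $t$, and it agrees with $f$ on profiles. The map $F$ commutes with translations, and it satisfies the hypotheses of Proposition \ref{prop:represent} with $X=E$. Let $L_y$ be the resulting functionals.

For $\tau\in E$, write $\tau v$ for the translate of $v$. The functionals $v\mapsto L_{y+\tau}(\tau v)$ also have $F(v)$ as their set of maximizers $y$. Hence so do their sums over $\tau$. These sums give a vote for $x$ the value
$$\sum_\tau L_{y+\tau}(\delta_{x+\tau})=g(x+y),\qquad\text{where }g(z)=\sum_\tau L_\tau(\delta_{z+\tau}).$$
So on $E$ the rule has the form studied in Section \ref{section:points}. By Theorem \ref{thm:cube}, at least $2^k$ nonempty sets $S$ have $\hg(S)\neq0$.

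Let $v\in\R^E$ be in the kernel of a tally map. Then $F(v)=f(t\one)=E$, so $P_v$ is constant. By \eqref{eq:score}, $\widehat v(S)=0$ for each of those sets $S$. The kernel therefore has codimension at least $2^k$ in $\R^E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $n\geq656$, take $k=\lfloor n/656\rfloor$ in Theorem \ref{thm:precise}. For smaller $n$ the bound is $1$, and a Paretian rule is not constant. The second statement follows from Remark \ref{remark:points}.
\end{proof}

\subsection{Ballots and subspaces}

With continuity, the number of guests in Theorem \ref{thm:short} improves from order $\sqrt n$ to order $n$.

\begin{cor}\label{cor:ballots}
Let $k=\lfloor n/656\rfloor\geq1$, and suppose a consistent, continuous, host-neutral, Paretian rule on $CO_n$ is run on $\mathcal{B}$. Then $|\mathcal{B}|\geq2^k$. If each ballot names at most $r$ guests, then $r>2k/25$.
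\end{cor}

\begin{proof}
The ballot totals form a tally map, which gives the first claim. If each ballot names at most $r$ guests, this map has rank at most $\sum_{j\leq r}\binom mj$ on $\R^E$, where $m=82k$. For $r\leq m/1000$, the standard entropy estimate bounds this sum by $2^{\eta m}$, where $\eta<0.0115<1/82$ is the binary entropy of $1/1000$. So Theorem \ref{thm:precise} forces $r>m/1000>2k/25$.
\end{proof}

For rankings, the Borda and Kemeny rules use only the Specht modules $S^{(n-1,1)}$ and $S^{(n-2,1,1)}$ besides the trivial one. For Paretian rules on cyclic orders, no collection of small modules can play this part.

\begin{cor}
There is a constant $c>0$ with the following property for all large $n$. If an $S_n$-invariant scoring function on $CO_n$ defines a Paretian rule, then its effective space contains a Specht module of dimension at least $2^{cn}$.
\end{cor}

\begin{proof}
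The effective space is a submodule of $\R^{CO_n}$, which embeds in the regular representation. So each $S^\lambda$ contributes at most $(\dim S^\lambda)^2$ to its dimension. There are only $e^{O(\sqrt n)}$ partitions $\lambda$ of $n$, and Theorem \ref{thm:main} finishes the proof.
\end{proof}

\subsection{Ignoring reversal}

Another question raised in \cite{CHMN} is what happens if a cyclic order is identified with its reversal. Three guests then have only one arrangement, while four guests have three, according to which pair separates the other two. We call a rule on reversal pairs \emph{Paretian} if every winner arranges each set of four guests as some vote does. The other definitions are unchanged.

\begin{theorem}\label{thm:reversal}
For $n\geq4$, every consistent, continuous, host-neutral, Paretian rule on reversal pairs needs at least $2^{\lfloor n/984\rfloor}$ tallies.
\end{theorem}

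\begin{proof}
As before, we may assume $k=\lfloor n/984\rfloor\geq1$. Let $m=82k$, so that $n\geq12m$. In Definition \ref{defn:cube}, follow each $u_a$ immediately by a second post $u_a'$, and let gap $a$ be the space after $u_a'$. Distinct elements of $E$ give distinct reversal pairs. The proof of Theorem \ref{thm:precise} uses unanimity only through Proposition \ref{prop:cube}, so it suffices to prove that proposition here.

Sets of four posts force a winner to have the posts in the given order up to reversal, and we orient it accordingly. A mover sits between two consecutive posts exactly when they separate it from a third post. So each mover sits in a gap which it occupies in some vote. This gives the one-coordinate condition, and it shows that $u_a'$ immediately follows $u_a$ in the winner. In the winner and in all votes, the arrangement of $u_a,u_a'$ and two movers $v,v'$ is then equivalent to the orientation of $(u_a,v,v')$. Hence the proof that the winner lies in $E$ and the two-coordinate condition both carry over.

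Finally, for $i<j<l$, the pair $\{u_0,v_l\}$ separates $v_i$ from $v_j$ exactly when $(x_i,x_j,x_l)$ is $(1,0,0)$ or $(0,1,0)$. One translate of this set consists of the patterns of $y$ and $y+e_i+e_j$. Votes with the patterns of $y+e_i$, $y+e_j$, and $y+e_l$ avoid it, so $y$ cannot win. This replaces the third item in the proof of Proposition \ref{prop:cube}.
\end{proof}

\section{Further work}

For large $n$, a designer who wants a neutral, continuous rule with few tallies has to choose between consistency and unanimity. Examples \ref{ex:kemeny} and \ref{ex:product} show that either one can be had with three-guest ballots. We leave several questions open.

\begin{itemize}
\item The rule in Theorem \ref{thm:upper} uses its host. For fully neutral rules, our bounds on the least number of tallies are $2^{\Omega(n)}$ and the $(n-1)!$ of plurality. Is $n^{\Omega(n)}$ necessary?
\item Does Theorem \ref{thm:main} hold with no neutrality at all? Our proof uses only the translations of $E$, but it uses them throughout.
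\item Can continuity be removed from the exponential bound, as it is in Theorem \ref{thm:short}?
\item What is the largest $n$ for which a neutral, consistent, Paretian rule can be run on three-guest ballots? Theorem \ref{thm:short} shows that it is less than $392$, and we expect it to be far smaller.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BM} J.-P. Barth\'elemy and B. Monjardet, \emph{The median procedure in cluster analysis and social choice theory}, Math. Social Sci. \textbf{1} (1981), 235--267.

\bibitem{CRX} V. Conitzer, M. Rognlie, and L. Xia, \emph{Preference functions that score rankings and maximum likelihood estimation}, Proceedings of IJCAI 2009, 109--115.

\bibitem{CHMN} K.-D. Crisman, A. Holleran, M. Martin, and J. Noonan, \emph{Voting on cyclic orders, group theory, and ballots}, arXiv:2211.04545 (2022).

\bibitem{DEMO} Z. Daugherty, A. K. Eustis, G. Minton, and M. E. Orrison, \emph{Voting, the symmetric group, and representation theory}, Amer. Math. Monthly \textbf{116} (2009), 667--687.

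\bibitem{Dietrich} F. Dietrich, \emph{Scoring rules for judgment aggregation}, Soc. Choice Welf. \textbf{42} (2014), 873--911.

\bibitem{HK} M. Held and R. M. Karp, \emph{A dynamic programming approach to sequencing problems}, J. Soc. Indust. Appl. Math. \textbf{10} (1962), 196--210.

\bibitem{Lang} J. Lang, G. Pigozzi, M. Slavkovik, L. van der Torre, and S. Vesic, \emph{A partial taxonomy of judgment aggregation rules and their properties}, Soc. Choice Welf. \textbf{48} (2017), 327--356.

\bibitem{Myerson} R. B. Myerson, \emph{Axiomatic derivation of scoring rules without the ordering assumption}, Soc. Choice Welf. \textbf{12} (1995), 59--74.

\bibitem{NP} K. Nehring and M. Pivato, \emph{The median rule in judgement aggregation}, Econom. Theory \textbf{73} (2022), 1051--1100.

\bibitem{NPP} K. Nehring, M. Pivato, and C. Puppe, \emph{Unanimity overruled: Majority voting and the burden of history}, J. Theoret. Politics \textbf{28} (2016), 552--597.

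\bibitem{NS} N. Nisan and M. Szegedy, \emph{On the degree of Boolean functions as real polynomials}, Comput. Complexity \textbf{4} (1994), 301--313.

\bibitem{Young74} H. P. Young, \emph{An axiomatization of Borda's rule}, J. Econom. Theory \textbf{9} (1974), 43--52.

\bibitem{Young75} H. P. Young, \emph{Social choice scoring functions}, SIAM J. Appl. Math. \textbf{28} (1975), 824--838.

\bibitem{YL} H. P. Young and A. Levenglick, \emph{A consistent extension of Condorcet's election principle}, SIAM J. Appl. Math. \textbf{35} (1978), 285--300.

\end{thebibliography}

\end{document}
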